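# Convergent relaxations of polynomial matrix inequalities under a sharp inertia condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Henrion and Lasserre proved that their hierarchy of linear matrix inequality (LMI) relaxations for a polynomial matrix inequality (PMI) converges when an algebraic certificate of compactness exists. We show that it is enough to count eigenvalues. For a feasible PMI of size $m$ in $n$ variables, the unmodified hierarchy converges for every polynomial objective if the matrix has more than $\theta_n m$ negative eigenvalues at each point outside some ball. Here $\theta_n=0,\frac13,\frac5{11},\frac{29}{59},\ldots$ is an explicit sequence increasing to $\frac12$. The threshold is exact for every $m$ and $n$. The test may also be applied to any matrix generated by the constraint, and the $1\times1$ case is the original theorem. For static output feedback, the test is passed when enough closed-loop poles are unstable at high gain.**

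***Index Terms*— Polynomial matrix, moment relaxation, Archimedean quadratic module, inertia, static output feedback design**

## I. INTRODUCTION

Many design problems in control ask for the minimum of a polynomial $f$ on a set $\mathcal K=\{x\in\mathbb R^n: G(x)\succeq0\}$, where $G$ is a symmetric $m\times m$ polynomial matrix. Building on the sum-of-squares results of Scherer and Hol [20] and Kojima [11], Henrion and Lasserre [6] extended the moment relaxations of [13] to these *polynomial matrix inequality* (PMI) problems. Their convergence theorem [6, Theorem 2.2] assumes that some polynomial $p=p_0+\langle R,G\rangle$, with $p_0$ and $R$ sums of squares, is negative outside a bounded set. This is the matrix form of Putinar's *Archimedean* condition [19], and it is strictly stronger than compactness of $\mathcal K$. It can be enforced by adding a ball constraint, but only if a valid radius is known beforehand.

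Related work falls into two groups.

- *Stronger conclusions* have been drawn from the Archimedean condition. Huang [7] gave polynomial degree bounds, and Huang and Nie [8] proved finite convergence under standard optimality conditions. For scalar constraints, optimal worst-case rates were announced in [2].
- *Criteria for the condition itself* start with Schmüdgen [21], whose theorem shows that compactness is enough for one scalar constraint. Jacobi and Prestel [9] characterized the condition for scalar constraints by means of valuations. They showed that compactness is enough for two constraints but not for three, and that about half of the $2^m$ products of constraints can be added to restore the condition. Wagner [22] turned their characterization into a decision procedure. Compactness is also enough in one variable [14, Ch. 7] and for linear pencils [10]. Cimprič [4] showed how to pass from matrix constraints to finitely many scalar ones.

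Compactness of $\mathcal K$ means that $G(x)$ has *one* negative eigenvalue whenever $x$ is large. We ask how many negative eigenvalues are needed to guarantee convergence. Put

$$N_n=\prod_{j=0}^{n-2}(1+2^j),\qquad \theta_n=\frac{N_n-1}{2N_n-1}, \tag{1}$$

with $N_1=1$. The first values are listed in Table I.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $N_n$ | 1 | 2 | 6 | 30 | 270 |
| $\theta_n$ | 0 | 1/3 | 5/11 | 29/59 | 269/539 |

TABLE I. THE THRESHOLD IN LOW DIMENSIONS.

Our contribution is a complete answer to this question.

- If $G(x)$ has *more than* $\theta_nm$ negative eigenvalues for all large $x$, the relaxations of [6] converge for every $f$. No multiplier has to be found, no radius has to be known, and no constraint is added. In particular, half of the eigenvalues suffice in every dimension.
- For every integer $1\le\nu\le\theta_nm$, there is a strictly feasible PMI with at least $\nu$ negative eigenvalues outside the unit ball whose relaxations are *all unbounded* for $f=-\|x\|^2$.

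The positive result holds more generally for any matrix generated by $G$. In that form it contains [6, Theorem 2.2], the two-constraint theorem of [9] and the univariate case. To our knowledge the threshold is new even for scalar constraints, where it counts violated inequalities.

For a strictly feasible PMI, the Archimedean condition is necessary for convergence for all objectives (Remark 2.2). Any sufficient condition for the unmodified hierarchy must therefore imply it in that case, and our proof consists in deriving it. The closest earlier work is [9], from which we take the idea of studying the condition through semiorderings and the local-global principle of Bröcker [3] and Prestel [17]. The new ingredients are a one-sided signature bound for quadratic forms and a family of polynomials that attains it.

Section II proves the convergence theorem and its sharpness. It also shows that, for fixed $n$ and under a general position assumption, logarithmically many random redundant constraints restore convergence on any compact feasible set. Section III treats static output feedback (SOF).

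## II. INERTIA AND CONVERGENCE OF LMI RELAXATIONS

We begin with the relaxations and the algebraic tools. The key inequality is proved first over a field and then transferred to polynomial matrices. Counterexamples and two small illustrations follow.

### A. PMI optimization and its relaxations

Consider

$$f^\star=\inf\{f(x):G(x)\succeq0\}, \tag{2}$$

whose feasible set $\mathcal K$ is assumed nonempty throughout. Write $\operatorname{neg}A$ for the number of negative eigenvalues of a symmetric matrix $A$, with multiplicity.

Let $\Sigma$ be the cone of sums of squares (s.o.s.) in $\mathbb R[x]=\mathbb R[x_1,\ldots,x_n]$. A polynomial matrix is s.o.s. if it equals $W^TW$ for a polynomial matrix $W$. A *quadratic module* is a subset of $\mathbb R[x]$ that contains $1$ and is stable under addition and under multiplication by $\Sigma$. The module of $G$ is

$$\mathcal Q(G)=\{p_0+\langle R,G\rangle:\ p_0,R\ \text{s.o.s.}\},\qquad \langle R,G\rangle=\operatorname{trace}(RG).$$

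It is generated by the polynomials $v^TGv$ with $v\in\mathbb R[x]^m$.

Let $b_k$ be the vector of monomials of degree at most $k$, and let $d=\lceil(\deg G)/2\rceil$. For a sequence $y=(y_\alpha)$, let $L_y$ be the linear map $x^\alpha\mapsto y_\alpha$, applied entrywise to matrices. For $2k\ge\max(\deg f,\deg G)$, the relaxation of order $k$ in [6] is

$$\begin{array}{rl} f^{(k)}=\inf\limits_y & L_y(f)\\ \text{s.t.}& y_0=1,\quad L_y(b_kb_k^T)\succeq0,\quad L_y(b_{k-d}b_{k-d}^T\otimes G)\succeq0.\end{array} \tag{3}$$

Its dual is

$$\begin{array}{rl}\lambda^{(k)}=\sup & \lambda\\ \text{s.t.}& f-\lambda=p_0+\langle R,G\rangle,\quad p_0,R\ \text{s.o.s.},\\ &\deg p_0\le2k,\quad \deg R\le2(k-d).\end{array} \tag{4}$$

We say that *the hierarchy of $G$ converges* if $f^{(k)}\uparrow f^\star$ and $\lambda^{(k)}\uparrow f^\star$ for every polynomial $f$.

*Theorem 2.1 (Henrion and Lasserre [6, Theorem 2.2], after [11], [20]):* If $\{x:p(x)\ge0\}$ is compact for some $p\in\mathcal Q(G)$, then the hierarchy of $G$ converges.

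*Remark 2.2:* Suppose that $G$ is positive definite at some point. The uniform probability measure on a small ball around that point gives a strictly feasible solution of (3). By semidefinite duality, $f^{(k)}>-\infty$ then implies that (4) is feasible. For $f=-\|x\|^2$ this means that $-\lambda-\|x\|^2\in\mathcal Q(G)$ for some $\lambda$. Hence either the assumption of Theorem 2.1 holds, or $f^{(k)}=\lambda^{(k)}=-\infty$ for this objective and all $k$.

### B. Quadratic forms and signatures

Let $F$ be a *real* field, that is, a field admitting an ordering. A *form* $\varphi=\langle a_1,\ldots,a_s\rangle$ is a diagonal quadratic form with nonzero entries $a_i\in F$. Its dimension $s$ may be zero, and $\perp$ denotes concatenation. At an ordering $\omega$, the *signature* $\operatorname{sig}_\omega\varphi$ is the number of positive entries minus the number of negative ones. The form is *strongly anisotropic* if every finite relation

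$$\sum_{i,j}a_iq_{ij}^2=0,\qquad q_{ij}\in F,$$

has all $q_{ij}=0$.

Consider a valuation of $F$ with value group $\Gamma$ and real residue field $E$. For each class $\gamma\in\Gamma/2\Gamma$ fix $t_\gamma\in F$ with value in that class, taking $t_0=1$. After multiplying its entries by nonzero squares, $\varphi$ is a concatenation of forms $t_\gamma\varphi_\gamma$, where the entries of $\varphi_\gamma$ are units. Their residues define the *residue forms* $\bar\varphi_\gamma$ over $E$. We use three classical facts.

- **(F1)** *Bröcker–Prestel principle* [3], [17], [18, Sec. 3.3]. If $\varphi$ is strongly anisotropic, then either $\varphi$ is definite at some ordering of $F$, or there is a nontrivial valuation with real residue field for which all residue forms of $\varphi$ are strongly anisotropic.
- **(F2)** *Baer–Krull theorem* [5, Sec. 2.2]. Each ordering $\eta$ of $E$ lifts to orderings $\omega_\chi$ of $F$, indexed by the characters $\chi:\Gamma/2\Gamma\to\{\pm1\}$. At $\omega_\chi$ a unit has the sign of its residue at $\eta$, and $t_\gamma$ has sign $\epsilon_\gamma\chi(\gamma)$. The signs $\epsilon_\gamma$ do not depend on $\chi$, and $\epsilon_0=1$.
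- **(F3)** *Dimension inequality* [5, Sec. 3.4]. Let $F\supseteq\mathbb R$ have transcendence degree at most $n$. A valuation with real residue field is trivial on $\mathbb R$. If $\ell$ is the transcendence degree of $E$ over $\mathbb R$, then $\Gamma$ has rational rank at most $n-\ell$. In particular $|\Gamma/2\Gamma|\le2^{n-\ell}$, and $\ell<n$ if the valuation is nontrivial.

### C. Field case

Bounds like part (i) below belong to Bröcker's theory of the stability index, see [1, Ch. IV], and we include a proof for completeness. Part (ii) uses only an upper bound on the signature and is the source of the constants (1).

*Proposition 2.3:* Let $n\ge1$, let $F\supseteq\mathbb R$ be a real field of transcendence degree at most $n$, and let $\varphi$ be a form of dimension $s$ over $F$. Let $\beta\in\mathbb R$.

- (i) If $\varphi$ is strongly anisotropic and $|\operatorname{sig}_\omega\varphi|\le\beta$ for all $\omega$, then $s\le2^{n-1}\beta$.
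- (ii) If $\langle1\rangle\perp\varphi$ is strongly anisotropic and $\operatorname{sig}_\omega\varphi\le\beta$ for all $\omega$, then $s\le(2N_n-1)\beta$.

*Proof:* We argue by strong induction on $n$. Apply (F1) to $\varphi$ in case (i), and to $\langle1\rangle\perp\varphi$ in case (ii). If that form is definite at some ordering, then $s\le\beta$ and we are done.

Otherwise take the valuation given by (F1), and let $\ell<n$ be as in (F3). When $\ell=0$ we have $E=\mathbb R$, and this is the only possibility if $n=1$. Let $s_\gamma$ be the dimension of $\bar\varphi_\gamma$. For an ordering $\eta$ of $E$, put $z_\gamma=\epsilon_\gamma\operatorname{sig}_\eta\bar\varphi_\gamma$. By (F2) and orthogonality of characters,

$$\operatorname{sig}_{\omega_\chi}\varphi=\sum_\gamma z_\gamma\chi(\gamma),\qquad z_\gamma=\mathbb E_\chi\big[\chi(\gamma)\operatorname{sig}_{\omega_\chi}\varphi\big], \tag{5}$$

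where $\mathbb E_\chi$ is the average over all characters.

*Part (i).* By (5), $|z_\gamma|\le\beta$ for every $\eta$. If $\ell\ge1$, induction gives $s_\gamma\le2^{\ell-1}\beta$. There are at most $2^{n-\ell}$ classes, so $s\le2^{n-1}\beta$.

If $\ell=0$, each residue form is definite over $\mathbb R$, so $s_\gamma=|z_\gamma|$. For $\gamma\ne\gamma'$ we have $\mathbb E_\chi|\chi(\gamma)\pm\chi(\gamma')|=1$. Hence $|z_\gamma\pm z_{\gamma'}|\le\beta$, which gives $s_\gamma+s_{\gamma'}\le\beta$. Either there is a single class, or the classes can be grouped into at most $2^{n-1}$ pairs. In both cases the bound follows.

*Part (ii).* Here $\langle1\rangle\perp\bar\varphi_0$ and the forms $\bar\varphi_\gamma$ with $\gamma\ne0$ are strongly anisotropic. The function $\chi\mapsto\beta-\operatorname{sig}_{\omega_\chi}\varphi$ is nonnegative, so its mean bounds all its Fourier coefficients. By (5), for every $\eta$,

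$$z_0\le\beta,\qquad |z_\gamma|\le\beta-z_0\le\beta+s_0\quad(\gamma\ne0). \tag{6}$$

Suppose $\ell\ge1$. By induction, part (ii) gives $\beta+s_0\le2N_\ell\beta$, and part (i) gives $s_\gamma\le2^{\ell-1}(\beta+s_0)$ for $\gamma\neq0$. Also $\beta+s_0\ge\beta-z_0\ge0$. Therefore

$$\begin{aligned}\beta+s&\le(\beta+s_0)\big(1+(2^{n-\ell}-1)2^{\ell-1}\big)=(\beta+s_0)\Big(1+\sum_{j=\ell-1}^{n-2}2^j\Big)\\ &\le2N_\ell\beta\prod_{j=\ell-1}^{n-2}(1+2^j)=2N_n\beta.\end{aligned}$$

Suppose $\ell=0$. Then $\langle1\rangle\perp\bar\varphi_0$ is positive definite, so $z_0=s_0$. Moreover $s_\gamma=|z_\gamma|\le\beta-s_0$ for $\gamma\ne0$, by (6). Thus

$$s\le s_0+(2^n-1)(\beta-s_0)\le(2^n-1)\beta.$$

Since $\beta\ge0$ and $2^n\le2N_n$, the proof is complete. ■

### D. Matrix case

A quadratic module is *proper* if it does not contain $-1$. A *semiordering* is a proper quadratic module $S$ such that $S\cup-S=\mathbb R[x]$ and $\mathfrak p=S\cap-S$ is a prime ideal. Every maximal proper quadratic module is a semiordering [18, Sec. 5.1].

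Failure of the Archimedean condition is known to produce a semiordering at infinity [9], [18, Ch. 5]. We need one that is stable under multiplication by $\|x\|^2-\rho$, and we give a direct argument.

*Lemma 2.4:* Suppose that no $p\in\mathcal Q(G)$ has a compact set $\{p\ge0\}$. Then there is a semiordering $S\supseteq\mathcal Q(G)$ such that $(\|x\|^2-\rho)S\subseteq S$ for all $\rho\ge0$.

*Proof:* Write $u=\|x\|^2$. The modules $\mathcal Q(G)+\Sigma\cdot(u-\rho)$ increase with $\rho$. Each is proper, because an identity $-1=p+\sigma(u-\rho)$ forces $p<0$ wherever $u\ge\rho$. By Zorn's lemma their union lies in a maximal proper quadratic module $S$.

We use two elementary observations.

- A univariate polynomial that is nonnegative on $[\rho,\infty)$ has the form $\sigma_0(u)+(u-\rho)\sigma_1(u)$ with $\sigma_0,\sigma_1$ s.o.s. Hence every polynomial in $u$ with positive leading coefficient lies in $S$. Every polynomial in $u$ that is nonnegative on $[0,\infty)$ lies in $\Sigma$.
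- If $\deg q\le2D$, then $C(1+u)^D-q\in\Sigma$ for all large $C$. Indeed, for $|\alpha|,|\alpha'|\le D$, both $x^{2\alpha}+x^{2\alpha'}\pm2x^{\alpha+\alpha'}$ and $(1+u)^D-x^{2\alpha}$ are s.o.s.

Fix $\rho\ge0$ and $a\in S$. If $a\in\mathfrak p$, then $(u-\rho)a\in\mathfrak p\subseteq S$. Otherwise $-a\notin S$, and maximality gives $\sigma a-1\in S$ for some $\sigma\in\Sigma$. Choose $w=C(1+u)^D$, with $C>0$, such that $w-\sigma$ and $w-a$ are s.o.s. Then $wa-1\in S$. Put

$$e=2D+1,\qquad c=(\rho+1)^{e+1},\qquad \tau=u^e(u-\rho-1)+c.$$

The polynomial $\tau$ is nonnegative for $u\ge0$, so $\tau\in\Sigma$. Expanding the right-hand side verifies the identity

$$wu^e(u-\rho)a=w\tau a+u^e(wa-1)+cw(w-a)+(u^e-cw^2).$$

All four terms on the right lie in $S$, the last one because $e>2D$. The factor $wu^e$ is s.o.s., and it is not in $\mathfrak p$ because $wu^e-1\in S$.

If $(u-\rho)a\notin S$, then its negative lies in $S$, so the left-hand side belongs to $\mathfrak p$. As $\mathfrak p$ is prime, this gives $(u-\rho)a\in\mathfrak p\subseteq S$, a contradiction. ■

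We say that a symmetric $r\times r$ polynomial matrix $P$ is *generated by $G$* if

$$P=P_0+\sum_iV_i^TGV_i,\qquad P_0\ \text{s.o.s.},\quad V_i\in\mathbb R[x]^{m\times r}.$$

Examples are $G$ itself and block diagonal matrices made of principal submatrices of $G$, with repetitions allowed. For $r=1$ we get exactly the elements of $\mathcal Q(G)$.

*Theorem 2.5:* Assume that there are a matrix $P$ generated by $G$ and a number $\rho\ge0$ such that

$$\operatorname{neg}P(x)>\theta_n\operatorname{rank}P(x)\qquad\text{whenever }\|x\|^2>\rho. \tag{7}$$

Then $\{p\ge0\}$ is compact for some $p\in\mathcal Q(G)$, and the hierarchy of $G$ converges. In particular, this holds if $\operatorname{neg}G(x)>\theta_nm$ for all sufficiently large $x$.

*Proof:* By Theorem 2.1 it is enough to prove the first assertion. Suppose that it fails, and take $S$ from Lemma 2.4. Let $F$ be the fraction field of $\mathbb R[x]/\mathfrak p$. Its transcendence degree over $\mathbb R$ is at most $n$.

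Any form over $F$ whose entries are classes of polynomials $a_i\in S\setminus\mathfrak p$ is strongly anisotropic. To see this, clear denominators in a relation, which gives $\sum a_iq_{ij}^2\in\mathfrak p$ with polynomials $q_{ij}$. Every term lies in $S$ and the sum lies in $-S$, so every term lies in $\mathfrak p$. Hence all $q_{ij}\in\mathfrak p$.

Applied to $\langle1\rangle$, this shows that $F$ is real. Let $h=\|x\|^2-\rho$. Since $h-1\in S$, we have $h\in S\setminus\mathfrak p$, so $\langle1,h\rangle$ is strongly anisotropic. Thus $-h$ is not a sum of squares in $F$. By the Artin–Schreier theorem, $h$ is positive at some ordering of $F$.

Now diagonalize the image of $P$ by a congruence over $F$. After scaling, the columns of the congruence are classes of polynomial vectors $v_i$. Let $s$ be the rank of $P$ over $F$, and let $a_i=v_i^TPv_i$, $i=1,\ldots,s$, represent the nonzero diagonal entries. These polynomials lie in $\mathcal Q(G)\setminus\mathfrak p$. By Lemma 2.4, the products $ha_i$ lie in $S\setminus\mathfrak p$ too. Consequently $\langle1\rangle\perp\varphi$ is strongly anisotropic, where

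$$\varphi=\langle a_1,\ldots,a_s,\ ha_1,\ldots,ha_s\rangle .$$

Let $\omega$ be an ordering of $F$ with $h>0$. Condition (7) is a first-order statement with real coefficients, since inertia is determined by congruence to a diagonal matrix with entries $0,\pm1$. By Tarski's transfer principle, (7) holds in the real closure of $(F,\omega)$. Evaluating it at the class of $x$ shows that more than $\theta_ns$ of the $a_i$ are negative at $\omega$. In particular $s\ge1$, and

$$\operatorname{sig}_\omega\varphi<2s(1-2\theta_n)=\frac{2s}{2N_n-1}. \tag{8}$$

At an ordering with $h<0$ the signature of $\varphi$ is zero, so (8) holds there as well.

The largest signature $\beta$ of $\varphi$ therefore satisfies $(2N_n-1)\beta<2s=\dim\varphi$. This contradicts Proposition 2.3(ii). ■

*Remark 2.6:* For $r=1$, condition (7) says that $P(x)<0$ outside a ball, which is the assumption of Theorem 2.1. Neither $P$ nor $\rho$ appears in the relaxations, so the rank test and the extraction of minimizers in [6, Theorem 2.4] are unaffected. Schmüdgen's theorem [21], applied to $p$, shows that $\mathcal Q(G)$ contains $\rho'-\|x\|^2$ for some $\rho'$. Condition (7) thus supplies the Archimedean property required in [7] and [8].

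### E. Sharpness of the threshold

Call a set of *nonzero* polynomials a *strict cone* if it is stable under addition and under multiplication by nonzero squares. A strict cone cannot contain both $q$ and $-q$. We build such cones from leading terms, a standard way of producing semiorderings [17], [18, Ch. 5].

*Lemma 2.7:* For every $n\ge1$ there are a strict cone $\mathcal C_n\subset\mathbb R[x_1,\ldots,x_n]$ and polynomials $g_0,\ldots,g_{2N_n-2}$, each of positive degree in $x_n$, with the following properties.

- (a) $\mathcal C_n$ contains $1$ and every $g_i$. Membership in $\mathcal C_n$ depends only on the leading term with respect to $x_n$.
- (b) For $0\le\nu\le N_n-1$ and every $x\in\mathbb R^n$, at least $\nu$ of the numbers $g_0(x),\ldots,g_{2\nu}(x)$ are negative.
- (c) At some point all the $g_i$ are negative.

*Proof:* For $n=1$, take $g_0=x_1$ and let $\mathcal C_1$ consist of the polynomials with positive leading coefficient. Assume the lemma for $n$, and write $x=(x_1,\ldots,x_n)$ and $t=x_{n+1}$.

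*The polynomials.* Let $a$ be a point as in (c). For each of the $2^{n-1}$ subsets $J\subseteq\{2,\ldots,n\}$, choose a point $a^J=(\tau_J,a_2,\ldots,a_n)$ near $a$, with distinct numbers $\tau_J$. Choose $\varepsilon>0$ so small that the open balls $B_J$ of center $a^J$ and radius $\varepsilon$ are disjoint and all the $g_i$ are negative on them. Put

$$p_J=\prod_{i\in J}(x_i-a_i),\qquad w_J=\varepsilon^2-\|x-a^J\|^2 .$$

For each $J$, append to the list $g_0,\ldots,g_{2N_n-2}$ exactly $N_n$ copies of the pair

$$(t\,p_J,\ \ t\,p_Jw_J).$$

The extended list has $2N_n-1+2^nN_n=2N_{n+1}-1$ members. Finally, replace every member $g$ of the extended list by $t^2g-1$. The resulting polynomials have positive degree in $t$. They all equal $-1$ at $t=0$, which gives (c).

*Property (b).* If $g\le0$ then $t^2g-1<0$. It is therefore enough to find $\nu$ nonpositive values among the first $2\nu+1$ members of the extended list. For $\nu\le N_n-1$ this follows from the induction hypothesis. Let $\nu=N_n-1+j$ with $j\ge1$, so that the segment consists of the old list and $j$ new pairs. A pair of index $J$ has a nonpositive member whenever $x\notin B_J$, since $w_J(x)\le0$ there.

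- If $x$ lies in no ball, the old list contributes at least $N_n-1$ nonpositive values and the new pairs at least $j$.
- If $x\in B_J$, the old list contributes $2N_n-1$ such values. The pairs of index different from $J$ contribute at least $j-N_n$.

In both cases the total is at least $\nu$.

*The cone.* Expand a nonzero $q\in\mathbb R[x]$ as

$$q=\sum_\alpha q_\alpha(x_1)\,(x_2-a_2)^{\alpha_2}\cdots(x_n-a_n)^{\alpha_n}.$$

Let $\alpha$ be the lexicographically smallest index with $q_\alpha\ne0$, and let $J=\{i:\alpha_i\text{ is odd}\}$. Declare $q\in\mathcal C'$ if $q_\alpha$ is positive immediately to the right of $\tau_J$.

Multiplication by a nonzero square preserves $J$ and multiplies $q_\alpha$ by a nonzero square. When two members of $\mathcal C'$ are added, either one lowest term precedes the other and survives, or both have the same index and their coefficients are positive on a common interval to the right of $\tau_J$. So $\mathcal C'$ is a strict cone. It contains $p_J$ and $p_Jw_J$: in both cases the lowest index is the indicator vector of $J$, and the coefficients are $1$ and $\varepsilon^2-(x_1-\tau_J)^2$.

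Let $\mathcal C_{n+1}$ consist of the nonzero polynomials whose leading coefficient in $t$ belongs to $\mathcal C_n$ when the degree in $t$ is even, and to $\mathcal C'$ when it is odd. Multiplication by a nonzero square preserves this condition. In a sum, leading coefficients of equal degree lie in the same strict cone and cannot cancel. Hence $\mathcal C_{n+1}$ is a strict cone. It contains $1$, $t^2g_i-1$, $t^3p_J-1$ and $t^3p_Jw_J-1$, which proves (a). ■

*Theorem 2.8:* Let $m,n\ge1$ and $1\le\nu\le m$ be integers.

- If $\nu>\theta_nm$, the hierarchy converges for every feasible $m\times m$ PMI in $n$ variables with at least $\nu$ negative eigenvalues at each point outside some ball.
- If $\nu\le\theta_nm$, there is a diagonal $m\times m$ polynomial matrix $G$ in $n$ variables such that $G(0)=I$, $\operatorname{neg}G(x)\ge\nu$ for $\|x\|>1$, and $f^{(k)}=\lambda^{(k)}=-\infty$ for $f=-\|x\|^2$ and every order $k$.

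*Proof:* The first statement is contained in Theorem 2.5.

For the second, put $b=m-2\nu$. The inequality $\nu\le\theta_nm$ is equivalent to $\nu\le(N_n-1)b$. So $b\ge1$, and we can write $\nu=\nu_1+\cdots+\nu_b$ with integers $0\le\nu_j\le N_n-1$. With the polynomials of Lemma 2.7, let $G$ have the diagonal entries

$$x_n^2g_i(x)+1-\|x\|^2,\qquad 0\le i\le2\nu_j,\quad 1\le j\le b .$$

There are $2\nu+b=m$ entries, and $G(0)=I$. If $\|x\|>1$ and $g_i(x)<0$, the corresponding entry is negative. Property (b) then gives $\operatorname{neg}G(x)\ge\nu$.

Since $x_n^2g_i$ has degree at least three in $x_n$, property (a) shows that each entry lies in $\mathcal C_n$. Hence $\mathcal Q(G)\subseteq\mathcal C_n\cup\{0\}$. For every $\lambda$, the polynomial $\lambda+\|x\|^2$ has leading term $x_n^2$ and so lies in $\mathcal C_n$. Its negative $f-\lambda$ is therefore not in $\mathcal Q(G)$. Thus (4) is infeasible at every order, and Remark 2.2 gives $f^{(k)}=-\infty$. ■

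For $\nu=1$, Theorem 2.8 says that compactness alone guarantees convergence for all feasible PMIs of size $m$ in $n$ variables if and only if $m\le2$ or $n=1$.

### F. Descriptions below the threshold

Because $\theta_n$ is strictly less than one half, random products of constraints can be used to pass the test when $G$ fails it. Let $\mathcal K=\{g_1\ge0,\ldots,g_m\ge0\}$ be any scalar description of the feasible set. One may take the entries of a diagonal $G$, or the signed coefficients of the characteristic polynomial as in [6, Sec. II-A].

Let $Z$ be the number of sign vectors $(\operatorname{sign}g_i(x))_i$ that occur on $\mathbb R^n$. If $\deg g_i\le D$, then $Z=O((mD)^n)$ for fixed $n$ [16].

*Corollary 2.9:* Assume that $\mathcal K$ is compact and that no $n+1$ of the $g_i$ have a common real zero. Let $0<\delta<1$, and let $L$ be an integer with

$$L\ge2^{2n+1}(2N_n-1)^2\ln(Z/\delta).$$

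Draw $L$ subsets $I\subseteq\{1,\ldots,m\}$ independently and uniformly, and let $P$ be the diagonal matrix of the products $\prod_{i\in I}g_i$. Then $\operatorname{diag}(G,P)$ has feasible set $\mathcal K$, and its hierarchy converges with probability at least $1-\delta$.

*Proof:* The products are nonnegative on $\mathcal K$, so the feasible set is unchanged. Put $c=2N_n-1$ and fix a sign vector that occurs outside $\mathcal K$. It has a negative entry and at most $n$ zeros. The sign $\xi$ of a random product therefore satisfies $\mathbb E\xi=0$ and $\mathbb E|\xi|\ge2^{-n}$.

The variable $c\xi-|\xi|$ has mean at most $-2^{-n}$ and takes values in an interval of length $2c$. By Hoeffding's inequality [15], the sum of $L$ independent copies is nonnegative with probability at most

$$\exp\big(-L/(2^{2n+1}c^2)\big)\le\delta/Z .$$

At a point $x$ with the given sign vector, this sum equals $(c-1)\operatorname{rank}P(x)-2c\operatorname{neg}P(x)$. It is negative exactly when the inequality in (7) holds. A union bound and Theorem 2.5 complete the proof. ■

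For fixed $n$ and $\delta$, this uses $O(\log(mD))$ additional constraints and no radius. The construction in [9] uses about $2^{m-1}$ products, but needs no general position assumption.

### G. Two examples

*1) Above the threshold:* Consider the bilinear matrix inequality

$$G(x)=\begin{bmatrix}x_1-1&x_1x_2-4\\ x_1x_2-4&x_2-1\end{bmatrix}\succeq0,$$

which is strictly feasible at $(2,2)$. On $\mathcal K$ we have $x_1,x_2\ge1$ and

$$(x_1x_2-4)^2\le(x_1-1)(x_2-1)\le x_1x_2 .$$

Hence $x_1x_2\le7$, and $\mathcal K$ is compact. No constant multiplier $R\succeq0$ verifies the assumption of Theorem 2.1: the polynomial $\langle R,G\rangle$ is affine in $x_1$, so it is nonnegative on a half-line starting at $(2,2)$. However, $\operatorname{neg}G(x)\ge1>2\theta_2$ outside $\mathcal K$, and the hierarchy converges by Theorem 2.5.

*2) At the threshold:* Keep only the three scalar inequalities just derived:

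$$G(x)=\operatorname{diag}(x_1-1,\ x_2-1,\ 7-x_1x_2).$$

Up to the choice of constants, this is the classical example of [9]. The feasible set is compact, but at arbitrarily distant points $\operatorname{neg}G(x)=1=3\theta_2$.

Consider the polynomials whose lexicographic leading coefficient is negative when both exponents of the leading monomial are odd, and positive otherwise. They form a strict cone that contains $1$, the entries of $G$, and every $\lambda+\|x\|^2$. As in Theorem 2.8, all relaxations for $f=-\|x\|^2$ are unbounded.

Adding the constraint $\det G\ge0$ restores convergence, here and for every $3\times3$ PMI with compact feasible set. Indeed, outside $\mathcal K$ the matrix $\operatorname{diag}(G,\det G)$ has either rank four and at least two negative eigenvalues, or rank at most two and at least one.

## III. APPLICATION TO STATIC OUTPUT FEEDBACK DESIGN

For the SOF formulation of [6], the eigenvalue count in Theorem 2.5 is controlled by the location of the closed-loop poles.

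### A. PMI formulation

We keep our notation, so $m$ is the order of the plant $(A,B,C)$ and $\kappa\in\mathbb R^n$ lists the entries of the gain $K$. Let $\mathcal D$ be the open left half-plane or the open unit disk, and let

$$q(s,\kappa)=\det(sI-A-BKC).$$

The Hermite matrix $H(\kappa)$ of $q$ relative to $\mathcal D$ is symmetric of size $m$ and polynomial in $\kappa$. It is positive definite exactly when all closed-loop poles lie in $\mathcal D$. Following [6, Sec. III-D], fix a margin $\varepsilon>0$ and impose

$$G(\kappa)=H(\kappa)-\varepsilon I\succeq0. \tag{9}$$

### B. Convergence from high-gain instability

*Corollary 3.1:* Assume that (9) is feasible and that, for all sufficiently large $\|\kappa\|$, more than $\theta_nm$ closed-loop poles lie outside $\mathcal D$, counted with multiplicity. Then the hierarchy of (9) converges.

*Proof:* By the Hermite and Schur–Cohn inertia theorems, including their singular case [12], the number of positive eigenvalues of $H(\kappa)$ is at most the number of roots of $q(\cdot,\kappa)$ in $\mathcal D$. Every other eigenvalue of $H(\kappa)$ gives a negative eigenvalue of $G(\kappa)$. So $\operatorname{neg}G(\kappa)$ is at least the number of poles outside $\mathcal D$, and Theorem 2.5 applies. ■

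For example, take a discrete-time plant with one input and $n$ outputs. Then

$$q(s,\kappa)=q_0(s)+\sum_{i=1}^n\kappa_iq_i(s),\qquad q_0(s)=\det(sI-A).$$

Suppose that $q_1,\ldots,q_n$ are linearly independent and have degree at most $m-r$. Along any sequence with $\|\kappa\|\to\infty$, a subsequence of $q/\|\kappa\|$ tends to a nonzero polynomial of degree at most $m-r$. By Hurwitz's theorem, at most $m-r$ poles eventually remain in the unit disk.

If (9) is feasible, Corollary 3.1 thus applies whenever $r>\theta_nm$. With two outputs, it is enough that both relative degrees exceed one third of the plant order. No bound on the gain has to be supplied.

## IV. CONCLUSION

The algebraic hypothesis in the convergence theorem of Henrion and Lasserre is the scalar instance of a condition on inertia at infinity. Applied to the constraint matrix itself, this condition involves no multipliers. For size $m$ and $n$ variables, the least number of negative eigenvalues outside a ball that guarantees convergence is exactly $\lfloor\theta_nm\rfloor+1$.

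Two questions remain. The proof of Theorem 2.5 is nonconstructive and gives no bound on the order at which the relaxations become bounded. Also, the threshold is sharp over matrices of unrestricted degree, and the degrees in Theorem 2.8 grow with $n$. For linear pencils one negative eigenvalue is enough [10]. For bilinear matrix inequalities we do not know the exact threshold for general $m$ and $n$.
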